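\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Dimension-free Stability of CUR Decompositions\\ with and without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the CUR approximation $A\approx CU^\dagger R$ of an $m\times n$ matrix in floating-point arithmetic with unit roundoff $u$. Park and Nakatsukasa proved that, if the singular values of $U$ below a threshold $\epsilon$ are discarded, rounding enlarges the exact-arithmetic error bound by a factor of about $4\sqrt m$. Their threshold must exceed a dimension-dependent multiple of $u\norm A_2$. We reduce the factor to $1+\delta/\epsilon$, where $\delta$ is $u\norm U_2$ times a polynomial in the size of $U$ alone. The new bound needs no rank assumptions and covers three orders of evaluation. We also settle the stability of the untruncated approximation. Its error can exceed $\norm A_2$ by many orders of magnitude, even for a maximum-volume core. Nevertheless, every matrix has at most $k$ rows and columns for which the untruncated approximation, evaluated in floating-point arithmetic, has Frobenius error at most $k+1$ times the best rank-$k$ error plus $O(k^{9/2}u\norm A_F)$.
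\end{abstract}

\section{Introduction}\label{sec:intro}
A CUR decomposition approximates a matrix $A\in\R^{m\times n}$ from a few of its columns $C=A(:,J)$ and rows $R=A(I,:)$ \cite{GTZ}. Its cheapest form is the cross approximation
\[
 A\approx CU^\dagger R,\qquad U=A(I,J),
\]
which reads no other entries of $A$. Following Park and Nakatsukasa \cite{PN}, we call it the CURCA and call $U$ the core. When $A$ has rapidly decaying singular values, the core is ill-conditioned, and it is not obvious that the CURCA survives rounding. The stabilized CURCA, $CU_\epsilon^\dagger R$, discards the singular values of $U$ below $\epsilon$ before inverting. We call the version without truncation the plain CURCA.

The CURCA is most useful when $m$ and $n$ are very large, so powers of $m$ and $n$ in a rounding error bound are a real limitation. There is also reason to doubt that they are needed, since every inner product in the computation has length at most $\max\{|I|,|J|\}$. Our aim is to give a stability analysis whose constants do not involve $m$ or $n$, and to determine what happens when truncation is omitted.

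\paragraph{Overview}
Section~\ref{sec:background} recalls the theorem of \cite{PN} and states our contributions. Section~\ref{sec:stab} proves the improved bound for arbitrary index sets. Section~\ref{sec:select} constructs index sets for which the plain CURCA is both stable and nearly optimal. Section~\ref{sec:illus} compares the bounds on examples and shows that the plain CURCA is unstable in general.

\paragraph{Notation}
The symbol $\norm\cdot$ stands for either the spectral norm $\norm\cdot_2$ or the Frobenius norm $\norm\cdot_F$, the same one throughout a statement. The identity matrix is $\Id$, and $\Pi_I=\Id(:,I)$, so that $R=\Pi_I^TA$ and $C=A\Pi_J$. The matrix $B_\epsilon$ is obtained from $B$ by setting its singular values smaller than $\epsilon$ to zero, and $B_\epsilon^\dagger$ is its pseudoinverse. Computed quantities carry a hat or are written $\fl(\cdot)$. The entries of $A$ are floating-point numbers. We use the standard model of arithmetic without overflow or underflow, and put $\gamma_j=ju/(1-ju)$. A product with inner dimension $j$ satisfies $|\fl(MN)-MN|\le\gamma_j|M||N|$ entrywise \cite[Section 3.5]{Higham}, and hence
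\begin{equation}\label{eq:matmul}
 \norm{\fl(MN)-MN}_F\le\gamma_j\norm M_F\norm N_F .
\end{equation}

\section{Background, Related Work and Contributions}\label{sec:background}
Let $|J|=k\le|I|=O(k)$ and suppose that $U$ has full column rank. Let $X\in\R^{k\times n}$ be an approximation to the row space of $A$ with $X(:,J)$ nonsingular. With $Q_C$ and $Q_X$ orthonormal bases for the columns of $C$ and $X^T$, set
\begin{equation}\label{eq:etamu}
 \eta=\norm{Q_C(I,:)^\dagger}_2=\norm{CU^\dagger}_2,\qquad
 \mu=\norm{Q_X(J,:)^{-1}}_2=\norm{X(:,J)^{-1}X}_2 .
\end{equation}
In exact arithmetic the stabilized CURCA satisfies \cite[Section 3.1]{PN}
\begin{equation}\label{eq:PNexact}
 \norm{A-CU_\epsilon^\dagger R}_F\le\eta\mu\big(\norm{A-AX^\dagger X}_F+\sqrt k\,\epsilon\big).
\end{equation}
The main theorem of \cite[Section 3.2]{PN} concerns the matrix $\hat A$ obtained by computing each row of $CU_\epsilon^\dagger$ with a backward stable solver and multiplying the result by $R$. Let $\tilde\gamma$ denote $u$ times a low-degree polynomial in $m$, $n$ and $k$. The theorem states that, if $\epsilon>\tilde\gamma\norm A_2$, then
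\begin{equation}\label{eq:PN}
 \norm{A-\hat A}_F\le4\sqrt m\,\eta\mu\big(\norm{A-AX^\dagger X}_F+2\epsilon\big)+\tilde\gamma\,\eta\norm A_2 .
\end{equation}
Note that $4\sqrt m$ multiplies the approximation error itself, so the gap between \eqref{eq:PNexact} and \eqref{eq:PN} does not close as $u\to0$. Park and Nakatsukasa leave three points open. They suspect that the factor $\sqrt m$ is unnecessary. They have no proof for the order of evaluation $C(U_\epsilon^\dagger R)$. Finally, they recommend an untruncated implementation on experimental grounds, although their analysis does not apply to it.

\paragraph{Existing work}
The analysis in \cite{PN} builds on Nakatsukasa's analysis of the generalized Nystr\"om method \cite{Nak}. Bucci, Nakatsukasa and Park \cite{BNP} treat the truncated Nystr\"om method for positive semidefinite matrices, with polynomial factors in $n$. They also show that a suitably chosen small perturbation of a Cholesky factor can ruin the untruncated method. Epperly \cite[Section 10.3]{Epp} discusses stable representations of the core, and Thanasis and Carson \cite{TC} analyze mixed-precision DEIM-CUR. For the effect of noise on a CUR decomposition in exact arithmetic, see \cite{CD,HH}. To our knowledge, \eqref{eq:PN} remains the best floating-point bound for the CURCA of a general matrix with general indices. The recent survey \cite{EKN} names a fuller stability theory of CUR as a subject for future research.

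Two other lines of work supply ideas that we use. First, truncated least-squares approximations in redundant bases are known to be controlled by a residual plus $\epsilon$ times a coefficient norm, with $\epsilon$-dependent sampling constants; see Adcock and Huybrechs \cite{AH} and, including rounding errors, Herremans and Huybrechs \cite{HeH}. The quantities \eqref{eq:defs} below are matrix analogues of theirs. Second, Zamarashkin and Osinsky \cite{ZO} proved that, in exact arithmetic, some CURCA with $k$ rows and columns has Frobenius error at most $k+1$ times the best rank-$k$ error. Algorithms attaining this bound are given in \cite{CK20,Os,CK24}, and we use Osinsky's \cite{Os} as a subroutine.

\paragraph{Contributions}
Our main result is Theorem~\ref{thm:main}. In the setting above it gives
\begin{equation}\label{eq:new}
 \norm{A-\hat A}_F\le\Big(1+\frac\delta\epsilon\Big)\eta\mu\Big(\norm{A-AX^\dagger X}_F+\sqrt k\,(\epsilon+\delta)\Big),
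 \qquad\delta=\mathrm{poly}(k)\,u\norm U_2 .
\end{equation}
This tends to \eqref{eq:PNexact} as $u\to0$. The threshold can be taken proportional to $u\norm U_2$, which may be smaller than $u\norm A_2$ by a factor $\sqrt{mn}/k$ even for the best indices. The theorem applies to the algorithm behind \eqref{eq:PN}, to the order $C(U_\epsilon^\dagger R)$, and to the SVD-based implementation recommended in \cite{PN}. It also holds in the spectral norm and for cores of any shape and rank.

Our second result, Theorem~\ref{thm:select}, removes $\eta$ and $\mu$ as well. For suitable indices, the plain CURCA attains the factor $k+1$ of \cite{ZO} in floating-point arithmetic, up to an additive term $O(k^{9/2}u\norm A_F)$. As in \cite{PN}, the rounding errors analyzed are those made after the indices have been chosen.

Our third result, Theorem~\ref{thm:unstable}, shows that \eqref{eq:PN} is false without truncation. The counterexamples have orders $4$ and $6$, and they use the actual rounding errors of IEEE double precision.

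\section{Accuracy and stability of the stabilized CURCA}\label{sec:stab}
In this section $I$ and $J$ are arbitrary, $q=\max\{|I|,|J|\}$, and $0<\epsilon\le\norm U_2$; a larger threshold would discard the whole core. We measure the quality of the rows and columns by
\begin{equation}\label{eq:defs}
 \eta_\epsilon=\min_P\Big(\norm P_2+\frac{\norm{C-PU}_2}{\epsilon}\Big),\qquad
 \tau_s=\min_Z\big(\norm{A-CZ}+s\norm Z\big)\quad(s>0).
\end{equation}
The function $\tau_s$ is nondecreasing and tends to $\norm{A-CC^\dagger A}$ as $s\to0$. Recall that every projector $\mathcal P=\mathcal P^2$ satisfies \cite{Szyld}
\begin{equation}\label{eq:proj}
 \norm{\Id-\mathcal P}_2\le\max\{1,\norm{\mathcal P}_2\}.
\end{equation}
Our first lemma relates \eqref{eq:defs} to \eqref{eq:etamu}.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item Let $Q$ have orthonormal columns, let $Q(I,:)$ have full column rank, and suppose that $\norm{C-QQ^TC}_2\le\xi$. Then $\eta_\epsilon\le(1+\xi/\epsilon)\norm{Q(I,:)^\dagger}_2$. In particular, $\eta_\epsilon\le\eta$ if $U$ has full column rank.
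\item If $X\in\R^{k\times n}$ and $X(:,J)$ is nonsingular, then $\tau_s\le\mu(\norm{A-AX^\dagger X}+\sqrt k\,s)$. In the spectral norm the factor $\sqrt k$ can be omitted.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part take $P=QQ(I,:)^\dagger$. Then $P\Pi_I^T$ is a projector that fixes $Q$, so $C-PU=(\Id-P\Pi_I^T)(C-QQ^TC)$. Now apply \eqref{eq:proj}. For the second part take $Z=X(:,J)^{-1}X$. Then $\Pi_JZ$ is a projector of norm $\mu$, and $X(\Id-\Pi_JZ)=0$. Hence $A-CZ=(A-AX^\dagger X)(\Id-\Pi_JZ)$. Apply \eqref{eq:proj} and $\norm Z_F\le\sqrt k\,\mu$.
\end{proof}

\subsection{Accuracy with a perturbed core}
A floating-point algorithm truncates a matrix $B$ near $U$. Since truncation is discontinuous, $B_\epsilon^\dagger$ need not be near $U_\epsilon^\dagger$. We therefore bound the error of $CB_\epsilon^\dagger R$ directly.

\begin{lemma}\label{lem:oneside}
Let $\norm{B-U}_2\le\rho\epsilon$ and $T=B_\epsilon$. Then $\norm{UT^\dagger}_2$ and $\norm{T^\dagger U}_2$ are at most $1+\rho$. Moreover, any matrix of the form $C=PU+G$ satisfies, with $a=\norm P_2+\norm G_2/\epsilon$,
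\begin{equation}\label{eq:oneside}
 \norm C_2\le a\norm U_2,\qquad\norm{CT^\dagger}_2\le(1+\rho)a,\qquad\norm{C(\Id-T^\dagger T)}_2\le(1+\rho)\epsilon a .
\end{equation}
\end{lemma}
\begin{proof}
The matrices $BT^\dagger=TT^\dagger$ and $T^\dagger B=T^\dagger T$ are orthogonal projectors, and $\norm{T^\dagger}_2\le1/\epsilon$. This gives the first claim. Also $B(\Id-T^\dagger T)=B-T$ has norm at most $\epsilon$, so $\norm{U(\Id-T^\dagger T)}_2\le(1+\rho)\epsilon$. Substituting $C=PU+G$ gives \eqref{eq:oneside}, where the first inequality uses $\epsilon\le\norm U_2$.
\end{proof}

For $C=A(:,J)$ we have $\norm C_2\ge\norm U_2$, so the first inequality in \eqref{eq:oneside} shows that $\eta_\epsilon\ge1$.

\begin{theorem}\label{thm:core}
If $\norm{B-U}_2\le\rho\epsilon$ for some $\rho\ge0$, then
\[
 \norm{A-CB_\epsilon^\dagger R}\le(1+3\rho)\,\eta_\epsilon\,\tau_{(1+\rho)\epsilon}.
\]
\end{theorem}
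\begin{proof}
Put $T=B_\epsilon$, $\Delta=B-U$ and $S=CT^\dagger$. For any $Z$, write $F=A-CZ$. Then $R=UZ+\Pi_I^TF$, and so
\begin{equation}\label{eq:split}
 A-SR=(\Id-S\Pi_I^T)F+(C-SU)Z .
\end{equation}
Consider $\mathcal P=(C+\Pi_I\Delta)T^\dagger\Pi_I^T$. It is a projector, because $\Pi_I^T(C+\Pi_I\Delta)=B$ and $T^\dagger BT^\dagger=T^\dagger$. It satisfies $\norm{\mathcal P-S\Pi_I^T}_2\le\rho$, and $\norm S_2\le(1+\rho)\eta_\epsilon$ by Lemma~\ref{lem:oneside}. By \eqref{eq:proj} and $\eta_\epsilon\ge1$,
\[
 \norm{\Id-S\Pi_I^T}_2\le(1+\rho)\eta_\epsilon+2\rho\le(1+3\rho)\eta_\epsilon .
\]
Next, $C-SU=C(\Id-T^\dagger T)+S\Delta$, so Lemma~\ref{lem:oneside} gives $\norm{C-SU}_2\le(1+\rho)^2\epsilon\eta_\epsilon$. Thus \eqref{eq:split} has norm at most $(1+3\rho)\eta_\epsilon(\norm F+(1+\rho)\epsilon\norm Z)$. Minimizing over $Z$ completes the proof.
\end{proof}

\subsection{Numerical stability}
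We consider three implementations.
\begin{enumerate}
\item Solve for each row of $CU_\epsilon^\dagger$, obtaining $\hat S$, and return $\hat A=\fl(\hat SR)$.
\item Solve for each column of $U_\epsilon^\dagger R$, obtaining $\hat Y$, and return $\hat A=\fl(C\hat Y)$.
\item Compute a thin SVD $U\approx\hat W\Sigma\hat V^T$. Let $\hat W_1,\Sigma_1,\hat V_1$ be the parts belonging to the computed singular values that are at least $\epsilon$. Form $\hat L=\fl(\fl(C\hat V_1)\Sigma_1^{-1})$ and $\hat N=\fl(\hat W_1^TR)$, and return $\hat A=\fl(\hat L\hat N)$.
\end{enumerate}
The first is the one analyzed in \cite{PN}, and the third is the one recommended there. We require the usual backward stability of the routines that act on the core.

\begin{assumption}\label{ass}
There are a number $\gamma$ with $q\gamma_{q+1}\le\gamma\le1/(43\sqrt q)$ and a matrix $B$ with $\norm{B-U}_2\le\gamma\norm U_2$ such that the following holds with $T=B_\epsilon$.
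\begin{enumerate}
\item In Implementation 1, the row of $\hat S$ computed from the $i$th row $c_i$ of $C$ is $\hat s_i=(c_i+\Delta c_i)T_i^\dagger$, where
\[
 \norm{\Delta c_i}_2\le\gamma\norm{c_i}_2,\qquad\norm{T_i-T}_2\le\gamma\norm U_2,\qquad\rk T_i=\rk T .
\]
\item In Implementation 2, the transposed statement holds for the columns of $\hat Y$.
\item In Implementation 3, $B=W\Sigma V^T$, where $W$ and $V$ have orthonormal columns, $\norm{\hat W-W}_2\le\gamma$ and $\norm{\hat V-V}_2\le\gamma$.
\end{enumerate}
\end{assumption}

The first two items describe the solver of \cite[Appendix B]{PN}. It reduces the problem to a full-rank system with $\rk T$ equations, so the rank is preserved. The third item is the standard guarantee for the SVD \cite[Section 4.9]{LAPACK}. These routines see only the core and one vector at a time, so $\gamma$ is $u$ times a low-degree polynomial in $q$.

Put $\rho=\gamma\norm U_2/\epsilon$. The next two lemmas bound the distance from $\hat A$ to $CT^\dagger R$. Their proofs are in Appendix~\ref{app}. In both, Assumption~\ref{ass} is in force, $C=PU+G$ and $R=UZ+H$ are arbitrary decompositions, and
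\begin{equation}\label{eq:ab}
 a=\norm P_2+\norm G_2/\epsilon,\qquad b=\norm Z_2+\norm H_2/\epsilon,\qquad b'=b+\rho\norm Z_2 .
\end{equation}

\begin{lemma}\label{lem:solve}
If $\rho\le1/2$, then Implementations 1 and 2 satisfy $\norm{\hat A-CT^\dagger R}_F\le40\sqrt q\,\rho\epsilon\,ab$.
\end{lemma}

\begin{lemma}\label{lem:svd}
For every $\rho$, Implementation 3 satisfies $\norm{\hat A-CT^\dagger R}_F\le23\sqrt q\,\rho\epsilon\,ab'$.
\end{lemma}

Together with Theorem~\ref{thm:core}, they yield the main result.

\begin{theorem}\label{thm:main}
Let $I$ and $J$ be any index sets, let $0<\epsilon\le\norm U_2$, and let $\hat A$ be computed by Implementation 1, 2 or 3 under Assumption~\ref{ass}. For Implementations 1 and 2, suppose also that $\epsilon\ge2\gamma\norm U_2$. Then, in the spectral and Frobenius norms,
\begin{equation}\label{eq:main}
 \norm{A-\hat A}\le\Big(1+\frac\delta\epsilon\Big)\,\eta_\epsilon\,\tau_{\epsilon+\delta},\qquad\delta=43\sqrt q\,\gamma\norm U_2 .
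\end{equation}
In particular, if $U$ has full column rank $k$ and $X(:,J)$ is nonsingular, then
\begin{equation}\label{eq:main2}
 \norm{A-\hat A}\le\Big(1+\frac\delta\epsilon\Big)\eta\mu\Big(\norm{A-AX^\dagger X}+\sqrt k\,(\epsilon+\delta)\Big).
\end{equation}
\end{theorem}

The factor $\sqrt m$ enters \eqref{eq:PN} because each row has its own backward error, and each row is bounded by the norm of a whole matrix. Here all rows are compared with the single matrix $CT^\dagger R$. The deviation of row $i$ is bounded by the $i$th rows of three fixed matrices with at most $q$ columns, so summing over the rows costs only $\sqrt q$. The deviation also carries the factor $\rho$, which is why the leading constant is one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ attain $\eta_\epsilon$, let $Z$ attain $\tau_{(1+\rho)\epsilon}$, and take $G=C-PU$ and $H=\Pi_I^T(A-CZ)$. Then $a=\eta_\epsilon$ and $\epsilon b\le\epsilon b'\le\tau_{(1+\rho)\epsilon}$. Theorem~\ref{thm:core} and Lemmas~\ref{lem:solve} and~\ref{lem:svd} give
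\[
 \norm{A-\hat A}\le\norm{A-CT^\dagger R}+\norm{\hat A-CT^\dagger R}_F\le(1+3\rho+40\sqrt q\,\rho)\,\eta_\epsilon\,\tau_{(1+\rho)\epsilon}.
\]
Since $43\sqrt q\,\rho=\delta/\epsilon$ and $\rho\epsilon\le\delta$, this proves \eqref{eq:main}. Lemma~\ref{lem:compare} then gives \eqref{eq:main2}.
\end{proof}

\begin{corollary}\label{cor:plain}
Suppose that $U$ has full column rank, and run Implementation 3 without truncation. If the smallest computed singular value is $\hat\sigma>0$, then
\[
 \norm{A-\hat A}\le(2+\delta/\hat\sigma)\,\eta\,\tau_{2\delta}.
\]
\end{corollary}
\begin{proof}
The threshold $\epsilon=\min\{\hat\sigma,\delta\}\le\norm U_2$ discards nothing. Apply \eqref{eq:main} and $\eta_\epsilon\le\eta$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item Since $k\le m$, the bound \eqref{eq:main2} is at most half of \eqref{eq:PN} whenever $\epsilon\ge\delta$. The choice $\epsilon=\delta/\theta$ makes the leading factor $1+\theta$.
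\item In practice the rows are often chosen by pivoting on a computed basis of $C$. When $C$ is numerically rank-deficient, this basis need not be close to $Q_C$, so it gives no control of $\eta$. By Lemma~\ref{lem:compare}, it does control $\eta_\epsilon$ once $\epsilon$ exceeds the backward error of the basis.
\item Errors in the entries are also covered. Suppose the algorithm receives $A+E$, and apply the theorem to that matrix. Keeping $P$ and $Z$ fixed in \eqref{eq:defs} shows that its two quantities are at most $(1+2\norm E_2/\epsilon)\eta_\epsilon$ and $\tau_{s+\norm E_2}+\norm E$.
\end{enumerate}
\end{remark}

\section{Index selection for the plain CURCA}\label{sec:select}
The constants in Theorem~\ref{thm:main} are independent of $m$ and $n$, but $\eta\mu$ can be of order $\sqrt{mn}/k$ for every choice of $k$ rows and columns. In exact arithmetic, the indices of \cite{ZO,Os} avoid this loss. A small exact error does not imply stability, however, as Section~\ref{sec:unstable} will show. We therefore select indices that control the exact error and the amplification of rounding errors together.

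We use the following result of Osinsky \cite[Theorem 1 and its proof]{Os}; see also \cite[Section 2.4]{CK24}. Let $\Phi\in\R^{N\times k}$ have full column rank and let $M\in\R^{N\times s}$. In $O(N(s+k)k)$ operations, a deterministic algorithm finds a set $K$ of $k$ rows such that $\Phi(K,:)$ is nonsingular and $P=\Phi\,\Phi(K,:)^{-1}$ satisfies
\begin{equation}\label{eq:osinsky}
 \norm{M-PM(K,:)}_F^2\le(k+1)\min_Z\norm{M-\Phi Z}_F^2 .
\end{equation}
Osinsky also takes $M=\Id$ in order to bound $\norm P_F$. We combine the two uses, with weights. For $w\in\R^N$, let $\mathtt{Select}(\Phi,M,w)$ be the output of his algorithm for $\Phi$ and $[M,\diag(w)]$.

\begin{lemma}\label{lem:weighted}
Let $K=\mathtt{Select}(\Phi,M,w)$, and let $p_i$, $i\in K$, be the columns of $P=\Phi\,\Phi(K,:)^{-1}$. Then
\[
 \norm{M-PM(K,:)}_F^2+\sum_{i\in K}w_i^2\norm{p_i}_2^2\le(k+1)\min_Z\norm{M-\Phi Z}_F^2+(k+2)\norm w_2^2 .
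\]
\end{lemma}
\begin{proof}
The block $\diag(w)$ adds at most $(k+1)\norm w_2^2$ to the right side of \eqref{eq:osinsky}. For $i\in K$, its $i$th column adds $w_i^2\norm{e_i-p_i}_2^2$ to the left side, where $e_i$ is the $i$th unit vector. The $i$th entry of $p_i$ is one, so this equals $w_i^2(\norm{p_i}_2^2-1)$. Add $\norm w_2^2$ to both sides.
\end{proof}

Algorithm~\ref{alg} calls $\mathtt{Select}$ twice. Before the second call, it appends a multiple of the identity below the chosen columns, as in Tikhonov regularization and regularized volume sampling \cite{DW}. Whenever an appended row is selected, the corresponding column is dropped. The result is an ordinary square core of order at most $k$.

The core will be handled by Householder QR, which has the following properties for a square system $Nx=f$ of order at most $k$ \cite[Theorems 19.4 and 19.5]{Higham}. The computed triangular factor is the exact factor of a matrix $N+\Delta_0$. If it is nonsingular, then the computed solution satisfies
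\begin{equation}\label{eq:house}
 (N+\Delta_1)\hat x=f+\Delta f,\qquad\norm{\Delta f}_2\le\gamma\norm f_2 .
\end{equation}
Each column of $\Delta_0$ and $\Delta_1$ has norm at most $\gamma$ times that of the same column of $N$. In this section $\gamma=O(k^2u)$ denotes this constant, and we assume $\gamma_k\le\gamma\le1/3$.

\begin{algorithm}[ht]
\caption{Indices for a stable plain CURCA}\label{alg}
\begin{algorithmic}[1]
\Require Nonzero $A\in\R^{m\times n}$, and $X\in\R^{k\times n}$ of full row rank
\Ensure Index sets with $|I|=|J|\le k$
\State Set $\alpha=\norm A_F$, $t=\norm{A-AX^\dagger X}_F/\alpha$ and $g=13\sqrt k\,\gamma$.
\State Set $\Theta=(k+1)t+5(k+1)^2g$ and $\lambda=\sqrt{2g\Theta}$.
\State Set $J_0=\mathtt{Select}(X^T,A^T,w)$, where $w_j=\lambda\norm{A(:,j)}_2$.
\State Remove from $J_0$ the indices of zero columns of $A$. If none remain, return $I=J=\emptyset$.
\State Set $C_0=A(:,J_0)D_0^{-1}$, where $D_0=\diag(\norm{A(:,j)}_2)_{j\in J_0}$.
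\State Set $K=\mathtt{Select}\left(\begin{bmatrix}C_0\\\lambda\Id\end{bmatrix},\begin{bmatrix}A\\0\end{bmatrix},w'\right)$, where $w'_i=\lambda\alpha\norm{C_0(i,:)}_2$ for $i\le m$ and $w'_i=0$ for $i>m$.
\State Return $I=\{i\in K:i\le m\}$ and the set $J$ of those $j\in J_0$ whose appended row is not in $K$.
\end{algorithmic}
\end{algorithm}

The algorithm takes $O((m+n)^2k)$ operations. Given its output, let $D$ be the diagonal matrix of column norms of $C$. We evaluate the plain CURCA in floating-point arithmetic as follows, taking $\hat A=0$ if the index sets are empty.
\begin{enumerate}
\item Choose a diagonal matrix $\Omega$ of powers of two such that every row of $\Omega^{-1}UD^{-1}$ has norm between $1/2$ and $2$. Scaling by $\Omega$ is exact in binary arithmetic.
\item Solve $(\Omega^{-1}U)Y=\Omega^{-1}R$ by Householder QR, obtaining $\hat Y$.
\item Return $\hat A=\fl(C\hat Y)$.
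\end{enumerate}

\begin{theorem}\label{thm:select}
Let $I$ and $J$ be the output of Algorithm~\ref{alg} in exact arithmetic. Then $U$ is nonsingular, the floating-point evaluation above does not break down, and
\begin{equation}\label{eq:select}
 \norm{A-\hat A}_F\le(k+1)\norm{A-AX^\dagger X}_F+65(k+1)^2\sqrt k\,\gamma\norm A_F .
\end{equation}
In particular, if the rows of $X$ are the $k$ leading right singular vectors of $A$, then
\[
 \norm{A-\hat A}_F\le(k+1)\Big(\sum_{i>k}\sigma_i(A)^2\Big)^{1/2}+O(k^{9/2}u)\norm A_F ,
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
The right side of \eqref{eq:select} is $\Theta\alpha$. Since $(2k+1)(k+2)\le\frac94(k+1)^2$ and $(k+1)t\le\Theta$, the parameters satisfy
\begin{equation}\label{eq:param}
 (k+1)^2t^2+(2k+1)(k+2)\lambda^2\le(k+1)t\,\Theta+\tfrac92(k+1)^2g\,\Theta\le\Theta^2 .
\end{equation}

\emph{The selection.} Lemma~\ref{lem:weighted}, applied to line 3, gives a matrix $Z$ with
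\begin{equation}\label{eq:stage1}
 \norm{A-A(:,J_0)Z}_F^2+\lambda^2\norm{D_0Z}_F^2\le\big((k+1)t^2+(k+2)\lambda^2\big)\alpha^2 .
\end{equation}
Removing zero columns changes neither term on the left. If $J_0$ becomes empty, then \eqref{eq:stage1} and \eqref{eq:param} give $\norm A_F\le\Theta\alpha$, as required.

Otherwise let $\Phi$ and $M$ be the first two arguments in line 6. The left side of \eqref{eq:stage1} equals $\norm{M-\Phi D_0Z}_F^2$. List the columns in $J$ and the rows in $I$ first. Then $|I|=|J|$ and
\[
 \Phi(K,:)=\begin{bmatrix}UD^{-1}&*\\0&\lambda\Id\end{bmatrix},
\]
so $U$ is nonsingular. With $Y=U^{-1}R$ and $P=\Phi\,\Phi(K,:)^{-1}$, it follows that
\[
 [\,p_i\,]_{i\in I}=\begin{bmatrix}CU^{-1}\\\lambda DU^{-1}\\0\end{bmatrix},\qquad
 M-PM(K,:)=\begin{bmatrix}A-CY\\-\lambda DY\\0\end{bmatrix}.
\]
Define
\[
 e=\frac{\norm{A-CY}_F}\alpha,\qquad y=\frac{\norm{DY}_F}\alpha,\qquad\beta^2=\sum_{i\in I}\norm{C_0(i,:)}_2^2\norm{p_i}_2^2 .
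\]
We have $|J_0|\le k$ and $\norm{w'}_2^2\le k\lambda^2\alpha^2$. Hence Lemma~\ref{lem:weighted}, \eqref{eq:stage1} and \eqref{eq:param} give
\begin{equation}\label{eq:budget}
 e^2+\lambda^2(y^2+\beta^2)\le(k+1)^2t^2+(2k+1)(k+2)\lambda^2\le\Theta^2 .
\end{equation}
If $I$ is empty, this says $\norm A_F\le\Theta\alpha$, so assume $r=|I|\ge1$. The matrix $CD^{-1}=(CU^{-1})(UD^{-1})$ has Frobenius norm $\sqrt r$. It is a sum of $r$ rank-one matrices of norms at most $\norm{p_i}_2\norm{C_0(i,:)}_2$, so the Cauchy--Schwarz inequality gives $\sqrt r\le\sqrt r\,\beta$. Together with \eqref{eq:budget}, this yields
\begin{equation}\label{eq:beta}
 \beta\ge1,\qquad g\beta\le g\Theta/\lambda=\lambda/2 .
\end{equation}

\emph{The solve.} Put $N=\Omega^{-1}U$. By the choice of $\Omega$, we have $\Omega_{ii}\le2\norm{C_0(i,:)}_2$ for $i\in I$, and
\begin{equation}\label{eq:scaled}
 \norm{ND^{-1}}_F\le2\sqrt k,\qquad\left\|\begin{bmatrix}C\\\lambda D\end{bmatrix}N^{-1}\right\|_F\le2\beta .
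\end{equation}
The backward errors are bounded columnwise, so $\norm{\Delta_jD^{-1}}_F\le2\sqrt k\,\gamma$ for $j=0,1$. Thus $\norm{\Delta_0N^{-1}}_2\le4\sqrt k\,\gamma\beta/\lambda<1$ by \eqref{eq:beta}, and the computed triangular factor is nonsingular.

Let $f$ be a column of $\Omega^{-1}R$ and $\hat x$ the corresponding column of $\hat Y$. From \eqref{eq:house} we get $(1-\gamma)\norm f_2\le2(1+\gamma)\sqrt k\norm{D\hat x}_2$, so $\norm f_2\le4\sqrt k\norm{D\hat x}_2$. Therefore
\[
 \norm{N\hat x-f}_2\le\norm{\Delta_1\hat x}_2+\norm{\Delta f}_2\le6\sqrt k\,\gamma\norm{D\hat x}_2 .
\]
Summing the squares over the columns and using \eqref{eq:scaled}, we obtain
\begin{equation}\label{eq:fwd}
 \left\|\begin{bmatrix}C\\\lambda D\end{bmatrix}(\hat Y-Y)\right\|_F\le12\sqrt k\,\gamma\beta\norm{D\hat Y}_F .
\end{equation}
By \eqref{eq:beta}, the lower block gives $\norm{D(\hat Y-Y)}_F\le\frac12\norm{D\hat Y}_F$. Hence $\norm{D\hat Y}_F\le2y\alpha$.

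\emph{The total error.} Since $|C||\hat Y|=|CD^{-1}||D\hat Y|$, the final product has error at most $\sqrt k\,\gamma\norm{D\hat Y}_F$ in the Frobenius norm. Add the upper block of \eqref{eq:fwd}, and use $\beta\ge1$ and then \eqref{eq:budget}:
\[
 \frac{\norm{A-\hat A}_F}\alpha\le e+2g\beta y\le e+g(\beta^2+y^2)\le e+\frac{\Theta^2-e^2}{2\Theta}=\Theta-\frac{(\Theta-e)^2}{2\Theta}\le\Theta .\qedhere
\]
\end{proof}

\section{Numerical Illustration}\label{sec:illus}
All examples in this section are verified by hand; none relies on an experiment.

\subsection{Comparison of the bounds}
Let $A=M\otimes\mathbf 1$, where $M$ is a nonsingular $k\times k$ matrix and $\mathbf 1$ is the $(m/k)\times(n/k)$ matrix of ones. Every nonsingular $k\times k$ core takes one row and one column from each block. With $X=R$ we have $A=AX^\dagger X$, $\eta=\sqrt{m/k}$, $\mu=\sqrt{n/k}$ and $\norm A_2=\eta\mu\norm U_2$. For every threshold that it admits, the bound \eqref{eq:PN} exceeds
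\[
 \frac{8m\sqrt n}{k}\,\tilde\gamma\norm A_2 .
\]
With $\epsilon=\delta$, the bound \eqref{eq:main2} equals $172\,k\gamma\norm A_2$, whatever $m$ and $n$ are.

The leading constant in \eqref{eq:main} cannot be smaller than one. Let $c,s,t>0$ with $c^2+s^2=1$, and take
\[
 A=\begin{bmatrix}c&-st\\s&ct\end{bmatrix},\qquad I=J=\{1\},\qquad\epsilon\le c .
\]
The error in exact arithmetic is $t/c$, while $\eta_\epsilon\tau_\epsilon\le(t+\epsilon)/c$.

\subsection{Instability of the plain CURCA}\label{sec:unstable}
We use IEEE double precision with rounding to nearest, so $u=2^{-53}$. Each operation is rounded separately, and inner products are accumulated from left to right. Let $h=2u$, let $d$ be a power of two with $2^{-400}\le d\le2^{-20}$, and define
\[
 A_1=\begin{bmatrix}49^2&49&0&0\\0&d&49&1\\0&0&49^2&49\\49&1&0&0\end{bmatrix},\qquad
 A_2=\begin{bmatrix}1&-1-h&0&0&0&0\\0&1&-1&0&0&0\\0&0&d&1&0&1\\0&0&0&-1-h&1&-1\\0&0&0&0&-1&-h\\1&-1&-h&0&0&0\end{bmatrix}.
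\]
All entries are floating-point numbers. In each case $I=J$ consists of all indices except the last, and $X=R$. The core is nonsingular and upper bidiagonal.

\begin{theorem}\label{thm:unstable}
For both matrices, $A=CU^{-1}R=AX^\dagger X$, the core has maximum volume among the submatrices of its size, and $\eta=\mu<3/2$. The last diagonal entry of $A$ is zero, but the computed approximations behave as follows.
\begin{enumerate}
\item For $A_1$, evaluating either $(CU^{-1})R$ or $C(U^{-1}R)$ by substitution gives $\hat A(4,4)=u^2/d$.
\item For $A_2$, run Implementation 3 without truncation, with any SVD routine that satisfies Assumption~\ref{ass} with $\gamma\le10^{-4}$. If the smallest computed singular value is $\hat\sigma>0$, then
\[
 |\hat A(6,6)|\ge\frac{u^2}{64\hat\sigma}-9 .
\]
In particular, if $\hat\sigma\le2\sigma_5(U)$, then $|\hat A(6,6)|\ge u^2/(128d)-9$.
\end{enumerate}
\end{theorem}

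The condition $0<\hat\sigma\le2\sigma_5(U)$ holds for the correctly rounded SVD. It also holds for the algorithm of Demmel and Kahan \cite{DK}, which computes the singular values of a bidiagonal matrix to high relative accuracy. For $d=2^{-150}$ both errors then exceed $10^{11}$, whereas \eqref{eq:PN} with $\epsilon=0$ would predict errors of order $u\norm A_2$. For $A_2$, Corollary~\ref{cor:plain} gives the upper bound $O(\gamma+\gamma^2/\hat\sigma)$, so its dependence on $\hat\sigma$ is sharp.

\begin{proof}
Write the last row of $C$ as $c=pU$ and the last column of $R$ as $r=Uz$. For $A_1$ we have $p=(1/49,0,0)$ and $z=(0,0,1/49)^T$. For $A_2$ we have $p=(1,h,0,0,0)$ and $z=(0,0,0,1,h)^T$. In both cases $pUz=0$, so
\[
 A=\begin{bmatrix}\Id\\p\end{bmatrix}U\begin{bmatrix}\Id&z\end{bmatrix}.
\]
The entries of $p$ and $z$ have modulus at most one, and $\eta=\mu=(1+\norm p_2^2)^{1/2}$. This proves the first sentence of the theorem.

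\emph{Part 1.} Let $\phi=\fl(1/49)$. The floating-point numbers near $1/49$ have spacing $2^{-58}$, and $2^{58}\equiv23\pmod{49}$. Hence $49\phi=1-23\cdot2^{-58}=1-\frac{23}{32}u$, and so $\fl(49\phi)=1-u$. Substitution in $sU=c=(49,1,0)$ therefore gives
\[
 \hat s=(\phi,\ u/d,\ -\phi u/d),
\]
since $u/d$ is a power of two. The computed product with $r=(0,1,49)^T$ is $u/d-(1-u)u/d=u^2/d$. In the other order, substitution in $Uy=r$ gives $\hat y=(-\phi u/d,\ u/d,\ \phi)^T$, and again $\fl(c\hat y)=u^2/d$.

\emph{Part 2.} Let $U_0$ be the core with $d$ replaced by zero. It is the direct sum of
\[
 \begin{bmatrix}1&-1-h&0\\0&1&-1\end{bmatrix}
\]
and its transpose. The singular values of this block are within $h$ of $\sqrt3$ and $1$. Thus $\sigma_4(U_0)\ge1-h$ and $\sigma_5(U_0)=0$, which also gives $\sigma_5(U)\le d$. The right and left unit null vectors of $U_0$ are
\[
 v\propto(1+h,1,1,0,0)^T,\qquad w\propto(0,0,1+h,1,1)^T .
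\]
The matrix $B$ in Assumption~\ref{ass} satisfies $\norm{B-U_0}_2\le2\gamma+d\le3\cdot10^{-4}$. Hence $\sigma_4(B)\ge0.99$, and the last right singular vector $v_B$ of $B$ satisfies $\norm{U_0v_B}_2\le6\cdot10^{-4}$. It follows that the last column $\hat v$ of $\hat V$ is within $10^{-3}$ of $\pm v$. Up to a common sign, its entries $\hat v_1,\hat v_2,\hat v_3$ lie in $[0.57,0.58]$.

Floating-point numbers in this interval are integer multiples of $u$. So $\hat v_1-\hat v_2$ is computed exactly and is a multiple of $u$. The product $h\hat v_3$ is also exact, and lies in $[1.14u,1.16u]$. Therefore
\[
 |\fl(c\hat v)|=|\fl((\hat v_1-\hat v_2)-h\hat v_3)|\ge0.14u(1-u).
\]
The same argument applies to the last column $\hat w$ of $\hat W$, for which $\hat w^Tr=\hat w_3-\hat w_4-h\hat w_5$. The fifth term of the inner product that forms $\hat A(6,6)$ thus has modulus at least $0.019u^2/\hat\sigma$. Each of the other four terms has modulus at most $2.1$, because $\norm c_2\norm r_2=2+h^2$ and $\sigma_4(B)\ge0.99$. The claim follows.
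\end{proof}

\section{Conclusion}
The stabilized CURCA satisfies its exact-arithmetic error bound in floating-point arithmetic, up to a factor $1+\delta/\epsilon$ and a shift of the threshold by $\delta$, where $\delta$ depends only on the core and the precision. The plain CURCA has no such guarantee, even for a maximum-volume core. For given indices we therefore suggest truncating at a modest multiple of $u\norm U_2$. When the indices can be chosen, truncation can be avoided, and the factor $k+1$ is attained with a rounding term that is independent of the dimensions.

We have not analyzed the rounding errors inside Algorithm~\ref{alg}, although the proof of Theorem~\ref{thm:select} applies to any output that satisfies \eqref{eq:budget}. We have also made no attempt to optimize the power of $k$ in \eqref{eq:select}.

\appendix
\section{Proofs of the two rounding lemmas}\label{app}
We use the notation \eqref{eq:ab} and the identity $\gamma\norm U_2=\rho\epsilon$. We also use repeatedly that a matrix of rank at most $q$ has Frobenius norm at most $\sqrt q$ times its spectral norm.

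\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Replacing $(C,U,R)$ by $(R^T,U^T,C^T)$ exchanges the two implementations and exchanges $a$ and $b$. It therefore suffices to treat Implementation 1.

Put $E_i=T_i-T$, so that $\norm{E_i}_2\le\rho\epsilon\le\epsilon/2$. Since $T_i$ and $T$ have equal rank, Weyl's inequality gives $\norm{T_i^\dagger}_2\le2/\epsilon$. Also $\norm{U-T_i}_2\le(1+2\rho)\epsilon\le2\epsilon$. Hence $R-T_iZ=(U-T_i)Z+H$ has norm at most $2\epsilon b$, and
\begin{equation}\label{eq:right}
 \norm{T_i^\dagger R}_2\le5b,\qquad\norm{(\Id-T_iT_i^\dagger)R}_2\le2\epsilon b .
\end{equation}
Wedin's identity \cite{Wedin} states that
\[
 T_i^\dagger-T^\dagger=-T^\dagger E_iT_i^\dagger+T^\dagger(T^\dagger)^TE_i^T(\Id-T_iT_i^\dagger)+(\Id-T^\dagger T)E_i^T(T_i^\dagger)^TT_i^\dagger .
\]
Let $s_i$ and $n_i$ be the $i$th rows of $S=CT^\dagger$ and $C(\Id-T^\dagger T)$. Multiplying the identity by $c_i$ gives
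\begin{equation}\label{eq:rows}
 \hat s_i-s_i=x_iT_i^\dagger+y_i(\Id-T_iT_i^\dagger),
\end{equation}
where
\[
 x_i=\Delta c_i-s_iE_i+n_iE_i^T(T_i^\dagger)^T,\qquad y_i=s_i(T^\dagger)^TE_i^T .
\]
These vectors satisfy
\[
 \norm{x_i}_2\le\gamma\norm{c_i}_2+\rho\epsilon\norm{s_i}_2+2\rho\norm{n_i}_2,\qquad\norm{y_i}_2\le\rho\norm{s_i}_2 .
\]
The triangle inequality and \eqref{eq:oneside}, with $1+\rho\le3/2$, now give
\[
 \Big(\sum_i\norm{x_i}_2^2\Big)^{1/2}\le\tfrac{11}2\sqrt q\,\rho\epsilon a,\qquad
 \Big(\sum_i\norm{y_i}_2^2\Big)^{1/2}\le\tfrac32\sqrt q\,\rho a .
\]
From \eqref{eq:rows} and \eqref{eq:right} we conclude that
\[
 \norm{(\hat S-S)R}_F\le31\sqrt q\,\rho\epsilon ab,\qquad
 \norm{\hat S}_F\le\big(\tfrac32+11\rho+\tfrac32\rho\big)\sqrt q\,a\le8\sqrt q\,a .
\]
Finally, $\norm R_2\le b\norm U_2$ because $\epsilon\le\norm U_2$. By \eqref{eq:matmul},
\[
 \norm{\hat A-\hat SR}_F\le8q\gamma_q\,ab\norm U_2\le8\rho\epsilon ab .
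\]
Adding the two errors proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:svd}]
Let $W_1$ and $V_1$ be the columns of $W$ and $V$ that belong to $\Sigma_1$, so that $T^\dagger=V_1\Sigma_1^{-1}W_1^T$. Each entry of $\hat L$ is an inner product followed by one division, so $|\hat L\Sigma_1-C\hat V_1|\le\gamma_{q+1}|C||\hat V_1|$. The Frobenius norm of this error is at most $q\gamma_{q+1}(1+\gamma)\norm C_2\le2\gamma\norm C_2$. The same estimate applies to $\hat N$. Including the errors in $\hat V_1$ and $\hat W_1$, we can write
\[
 \hat L=(CV_1+E_1)\Sigma_1^{-1},\qquad\hat N=W_1^TR+E_2,
\]
where $\norm{E_1}_2\le3\gamma\norm C_2\le3\rho\epsilon a$ and $\norm{E_2}_2\le3\gamma\norm R_2$. Lemma~\ref{lem:oneside} gives $\norm{\hat L}_2\le(1+4\rho)a$, and clearly $\norm{\hat N}_2\le2\norm R_2$. By \eqref{eq:matmul},
\[
 \hat A-CT^\dagger R=E_1\Sigma_1^{-1}W_1^TR+\hat LE_2+E_3,\qquad\norm{E_3}_F\le2\gamma\norm{\hat L}_2\norm R_2 .
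\]
For the first term, $R=UZ+H$ and Lemma~\ref{lem:oneside} give
\[
 \norm{\Sigma_1^{-1}W_1^TR}_2=\norm{T^\dagger R}_2\le(1+\rho)\norm Z_2+\norm H_2/\epsilon=b' .
\]
For the other two terms, note that $\gamma\le\rho$, because $\epsilon\le\norm U_2$, and that $4\gamma\le1$. Hence
\[
 (1+4\rho)\gamma\norm R_2\le(1+4\rho)\rho\epsilon\norm Z_2+(\gamma+4\gamma\rho)\norm H_2\le4\rho\epsilon b' ,
\]
so $\gamma\norm{\hat L}_2\norm R_2\le4\rho\epsilon ab'$. Altogether,
\[
 \norm{\hat A-CT^\dagger R}_F\le(3\sqrt q+12\sqrt q+8)\rho\epsilon ab'\le23\sqrt q\,\rho\epsilon ab' .\qedhere
\]
\end{proof}

\end{document}
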